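\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{A Short Convergence Proof for HJ-Prox Splitting Algorithms via Dilation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Splitting methods reduce a composite convex problem to a sequence of proximal steps, which often have no closed form. HJ-Prox replaces such a step by a weighted Gaussian average that uses only function values. Di, Chi, and Wu Fung \cite{DCW25} gave convergence theorems for the resulting proximal gradient, Douglas--Rachford, Davis--Yin, and primal--dual hybrid gradient methods when the temperatures satisfy $\sum_k\sqrt{\delta_k}<\infty$. We give a short, self-contained proof. Dilating one integral shows that HJ-Prox satisfies the firm nonexpansiveness inequality of the exact proximal operator up to an additive constant. This constant passes directly through the usual energy estimates, so the proof needs neither integration by parts nor a perturbation analysis. It uses only the weaker condition $\sum_k\delta_k<\infty$. Some of the original statements need corrections, which we justify by counterexamples.
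\end{abstract}

\noindent\textbf{Keywords:} Proximal Operator, Operator Splitting, HJ-Prox, Zeroth-Order Optimization, Firm Nonexpansiveness

\section{Introduction}

Proximal splitting is a standard way to minimize a sum of nonsmooth convex functions, provided that the proximal operator of each term can be computed. Osher, Heaton, and Wu Fung \cite{OHW23} proposed a derivative-free substitute for this operator, called HJ-Prox. The main result of Di, Chi, and Wu Fung \cite[Thms.~3--6]{DCW25} is that the substitution preserves the convergence of proximal gradient descent (PGD), Douglas--Rachford splitting (DRS), Davis--Yin splitting (DYS), and the primal--dual hybrid gradient method (PDHG). Their proof compares HJ-Prox with the exact operator at the \emph{same} input and then follows the error through each algorithm. We compare the two operators at \emph{different} inputs. The resulting inequality has a proof of a few lines, contains their error bound, and leaves no errors to follow. Two short computations then cover all four methods.

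\section{Background}

The basic problem is
\begin{equation}
\min_{x\in\Real^n} f(x)+g(x).
\end{equation}
Unless stated otherwise, the functions $f,g,h$ are proper, lower semicontinuous (LSC), and convex, and may take the value $+\infty$. For $t>0$, the point $\prox_{tf}(x)$ is the minimizer of $f(y)+\|y-x\|^2/(2t)$ over $y$. It is characterized by
\begin{equation}\label{eq:prox}
q=\prox_{tf}(x)\quad\Longleftrightarrow\quad (x-q)/t\in\partial f(q).
\end{equation}
A function $h$ is $L$-smooth, with $L>0$, if it has an $L$-Lipschitz gradient on $\Real^n$. For convex $h$, this implies the Baillon--Haddad inequality
\begin{equation}\label{eq:coco}
\ip{x-x'}{\nabla h(x)-\nabla h(x')}\ \ge\ \tfrac1L\|\nabla h(x)-\nabla h(x')\|^2 .
\end{equation}
Apart from elementary subdifferential calculus, these two textbook facts \cite{BC17} are all that we import from convex analysis.

\subsection{Hamilton--Jacobi-based Proximal (HJ-Prox)}

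For a temperature $\delta>0$, HJ-Prox \cite{OHW23} is defined by
\begin{equation}\label{eq:hj}
\prox^\delta_{tf}(x)=\frac{\E_{y\sim\mathcal N(x,t\delta I)}\big[y\,e^{-f(y)/\delta}\big]}{\E_{y\sim\mathcal N(x,t\delta I)}\big[e^{-f(y)/\delta}\big]} .
\end{equation}
We apply it only to functions whose domain has nonempty interior, since otherwise \eqref{eq:hj} reads $0/0$. As in \cite{DCW25}, the expectations are exact. For $f=0$, HJ-Prox is the identity.

The distance between $\prox^\delta_{tf}(x)$ and $\prox_{tf}(x)$ has been bounded in two ways. The first is integration by parts against the nonsmooth density. This gives $\sqrt{2nt\delta}$ in \cite{DCW25} and $\sqrt{nt\delta}$ in \cite{DL21,LV26,MPV26}. It relies on the almost everywhere differentiability of $f$, and it needs a boundary or approximation argument when $f$ takes infinite values. The second is due to Contador, P\'erez-Aros, and Vilches \cite{CPV26}. They combine monotonicity along rays with polar coordinates and a stochastic ordering, and obtain the optimal constant. The splitting analyses in \cite{DCW25} and its finite-sample sequel \cite{DCW26} feed a distance bound into a theorem on perturbed fixed-point iterations.

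Our argument draws on several earlier ideas. Theorem~\ref{thm:key} below is a form of the monotonicity property of posterior means found by Darbon and Langlois \cite{DL21}, and we do not claim the inequality itself. An error of order $n\delta$ also appears in the fixed-temperature objective bound of \cite{NLMV26}. Monotonicity along rays is the property exploited in \cite{CPV26}, and scaling arguments are standard for log-concave densities; see \cite{Fra97,BM11} for related dimensional bounds. Measuring inexactness by an additive defect in monotonicity goes back to \cite{BIS97} and has been used for DRS in \cite{AG17,Sva18}. Our contribution is the dilation proof of Theorem~\ref{thm:key} and its direct use in the four algorithms. To our knowledge, their convergence under $\sum_k\delta_k<\infty$ is new.

\section{HJ-Prox-based Operator Splitting}

We number the theorems as in \cite{DCW25} and prove them in the Appendix. The first is a variant of the classical quasi-Fej\'er argument \cite{Com01}.

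\begin{theorem}[Convergence Criterion]\label{thm:fejer}
Let $\|\cdot\|$ be any norm on $\Real^N$, and let $T:\Real^N\to\Real^N$ have a fixed point. Let $c>0$, and let $\varepsilon_k\ge0$ be summable. If
\begin{equation}\label{eq:fejer}
\|u_{k+1}-Tu\|^2+c\,\|(u_k-u_{k+1})-(u-Tu)\|^2\ \le\ \|u_k-u\|^2+\varepsilon_k
\end{equation}
for all $k$ and all $u\in\Real^N$, then $u_k$ converges to a fixed point of $T$.
\end{theorem}

The second theorem is the only estimate on HJ-Prox that we need.

\begin{theorem}[Two-Point Bound on HJ-Prox]\label{thm:key}
Let $t,\delta>0$ and $x,x'\in\Real^n$. Then $p=\prox^\delta_{tf}(x)$ and $q=\prox_{tf}(x')$ satisfy
\begin{equation}\label{eq:key}
\|p-q\|^2\ \le\ \ip{p-q}{x-x'}+nt\delta .
\end{equation}
In particular,
\begin{equation}\label{eq:cons}
\|p-q\|^2\le\|x-x'\|^2+2nt\delta
\qquad\text{and}\qquad
\sup_x\|\prox^\delta_{tf}(x)-\prox_{tf}(x)\|\le\sqrt{nt\delta}.
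\end{equation}
\end{theorem}

In the next four theorems, the starting point is arbitrary and
\begin{equation}\label{eq:schedule}
\delta_k>0,\qquad \sum_{k\ge1}\delta_k<\infty .
\end{equation}
Every schedule with $\sum_k\sqrt{\delta_k}<\infty$ qualifies, as does $\delta_k=k^{-\alpha}$ for any $\alpha>1$.

\begin{theorem}[HJ-Prox PGD]\label{thm:pgd}
Suppose that $f$ is $L$-smooth, $0<t<2/L$, and $f+g$ has a minimizer. Then the iterates
\[
x_{k+1}=\prox^{\delta_k}_{tg}\big(x_k-t\nabla f(x_k)\big)
\]
converge to a minimizer of $f+g$.
\end{theorem}

\begin{theorem}[HJ-Prox DRS]\label{thm:drs}
Suppose that $t>0$ and $\partial f+\partial g$ has a zero. Under the iteration
\[
x_{k+1/2}=\prox^{\delta_k}_{tf}(z_k),\qquad
x_{k+1}=\prox^{\delta_k}_{tg}(2x_{k+1/2}-z_k),\qquad
z_{k+1}=z_k+x_{k+1}-x_{k+1/2},
\]
the sequence $x_k$ converges to a minimizer of $f+g$.
\end{theorem}

\begin{theorem}[HJ-Prox DYS]\label{thm:dys}
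Suppose that $h$ is $L$-smooth, $0<t<2/L$, and $\partial f+\partial g+\nabla h$ has a zero. Under the iteration
\begin{align*}
y_{k+1}&=\prox^{\delta_k}_{tf}(x_k),\\
z_{k+1}&=\prox^{\delta_k}_{tg}\big(2y_{k+1}-x_k-t\nabla h(y_{k+1})\big),\\
x_{k+1}&=x_k+z_{k+1}-y_{k+1},
\end{align*}
the sequence $x_k$ has a limit $\bar x$. Both $y_k$ and $z_k$ converge to $\prox_{tf}(\bar x)$, which minimizes $f+g+h$.
\end{theorem}

\begin{theorem}[HJ-Prox PDHG]\label{thm:pdhg}
Let $A\in\Real^{m\times n}$, let $g$ be defined on $\Real^m$ with conjugate $g^*$, and let $\tau,\sigma>0$ satisfy $\tau\sigma\|A\|^2<1$. Suppose that the system
\begin{equation}\label{eq:kkt}
Ax\in\partial g^*(y),\qquad -A^\top y\in\partial f(x)
\end{equation}
has a solution. Under the iteration
\[
y_{k+1}=\prox^{\delta_k}_{\sigma g^*}(y_k+\sigma Ax_k),\qquad
x_{k+1}=\prox^{\delta_k}_{\tau f}\big(x_k-\tau A^\top(2y_{k+1}-y_k)\big),
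\]
the pair $(x_k,y_k)$ converges to a solution of \eqref{eq:kkt}, and $\lim_k x_k$ minimizes $f(x)+g(Ax)$.
\end{theorem}

The proof in \cite{DCW25} consists of a distance bound obtained from Rademacher's theorem and integration by parts, a cited perturbation theorem, four cited averagedness lemmas, and four error computations. Here the analytic step differentiates only a Gaussian and treats finite and extended-valued functions alike. The two computations that follow are those already needed for the \emph{exact} algorithms \cite{DY17,HY12}, with a constant added. They replace both the averagedness lemmas and the error computations, and we give them in full.

\section{Examples}\label{sec:examples}

Besides the weaker schedule and the smaller constant, our statements differ from the printed ones in \cite{DCW25} in four respects. In each case, the literal statement is false.

\begin{example}[The error bound is an inequality and needs convexity]
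Theorem~2 of \cite{DCW25} is printed as an equality for LSC functions. Its proof, and the restatement in \cite{DCW26}, concern an inequality for convex functions. Equality fails for $f=0$. For the nonconvex function $f(y)=-|y|$ and $t=1$, we have $\prox_f(x)=x+1$ when $x>0$, while $\prox_f^\delta$ is continuous and odd. The supremum of the error is therefore at least $1$ for every $\delta$.
\end{example}

\begin{example}[In DYS, the minimizer is the limit of $y_k$ and $z_k$]
Theorem~5 of \cite{DCW25} names $x_k$ instead. Take $f(x)=x$, $g=0$, $h(x)=x^2/2-x$, and $t=1$. The unique minimizer is $0$. Since $\prox_f^\delta(x)=x-1$, we get $z_{k+1}=0$ and $x_{k+1}=1$ for all $k$.
\end{example}

\begin{example}[PDHG needs extrapolation]
Theorem~6 of \cite{DCW25} has $y_{k+1}$ in place of $2y_{k+1}-y_k$, although its proof cites the extrapolated method of \cite{CP11}. Without extrapolation, even the exact method can fail \cite{HYY14}. Take $m=n=1$, $A=1$, $f=0$, and $g$ the indicator of $\{0\}$. Then $g^*=0$, the pair $(0,0)$ solves \eqref{eq:kkt}, and the printed iteration is
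\[
y_{k+1}=y_k+\sigma x_k,\qquad x_{k+1}=x_k-\tau y_{k+1}.
\]
It preserves $\sigma x^2+\tau\sigma xy+\tau y^2$. If $x_k$ tended to the unique minimizer $0$, so would $y_{k+1}=(x_k-x_{k+1})/\tau$, and the preserved quantity would be $0$. This is impossible when $(x_1,y_1)=(1,0)$.
\end{example}

\begin{example}[Solvability must be assumed]
The existence hypotheses in Theorems~\ref{thm:pgd}--\ref{thm:pdhg} say precisely that the exact algorithm has a fixed point. This is assumed in \cite[Thm.~1]{DCW25} and used tacitly in the four applications there. It holds whenever a minimizer exists and $g$ is finite everywhere. In general a minimizer alone is not enough, as a classical duality-gap example shows (see \cite{RLY19} for DRS on such problems).

On $\Real^2$, let $f(a,b)=-2\sqrt{ab}$ for $a,b\ge0$ and $f=+\infty$ elsewhere, and let $g$ be the indicator of $\{a\le0\}$. Every $(0,b)$ with $b\ge0$ is a minimizer. Run exact DRS with $t=1$ from $z_1=(-1,1)$. Suppose that $z_k=(-\lambda_k,\beta_k)$ with $\lambda_k,\beta_k\ge1$, and let $(a,b)=\prox_f(z_k)$. Since $\partial f$ is empty on the open half-axes and $z_k\notin\partial f(0)$, we have $a,b>0$. Then \eqref{eq:prox} gives $\lambda_k+a=\sqrt{b/a}$ and $b-\beta_k=\sqrt{a/b}$. The step ends with $x_{k+1}=(0,2b-\beta_k)$ and $z_{k+1}=(-\lambda_k-a,b)$, so
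\[
\beta_{k+1}-\beta_k=1/\lambda_{k+1},\qquad \lambda_{k+1}-\lambda_k=\beta_{k+1}/\lambda_{k+1}^2 .
\]
If $\beta_k$ were bounded, then $\lambda_k=O(k)$ and $\sum_k1/\lambda_k=\infty$, a contradiction. Hence $x_k$ is unbounded. Under \eqref{eq:schedule}, the HJ-Prox iterates stay within a bounded distance of the exact ones: apply \eqref{eq:energy} below with $h=0$ and the exact iterate as reference point, and then \eqref{eq:cons}. They are therefore unbounded as well.
\end{example}

\section{Limitations and Future Work}

Like \cite{DCW25}, we do not treat sampling error. Finite-sample results appear in \cite{DCW26,NLMV26}, and it would be useful to know how far the slower cooling allowed by \eqref{eq:schedule} reduces the sample sizes needed for splitting methods. The distance bound in \eqref{eq:cons} improves on \cite{DCW25} but is slightly larger than the optimal value $\sqrt{2t\delta}\,\Gamma(\frac{n+1}2)/\Gamma(\frac n2)$ of \cite{CPV26}. Our convergence proofs do not use that bound.

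\section{Conclusion}

Measured against the exact proximal operator, HJ-Prox is firmly nonexpansive up to the constant $nt\delta$. This follows from one dilation, and it lets the energy estimates for PGD, DRS, DYS, and PDHG go through whenever the temperatures are summable.

\appendix

\section{Proof of the Convergence Criterion}

\begin{proof}[Proof of Theorem~\ref{thm:fejer}]
For any fixed point $u$ and any $l>k$, summing \eqref{eq:fejer} gives
\begin{equation}\label{eq:sum}
\|u_l-u\|^2+c\sum_{j=k}^{l-1}\|u_j-u_{j+1}\|^2\ \le\ \|u_k-u\|^2+\sum_{j\ge k}\varepsilon_j .
\end{equation}
Thus $(u_k)$ is bounded and $u_k-u_{k+1}\to0$. Let $\bar u$ be the limit of a subsequence. Setting $u=\bar u$ in \eqref{eq:fejer} and passing to the limit along this subsequence gives $(1+c)\|\bar u-T\bar u\|^2\le0$. So $\bar u$ is a fixed point, and \eqref{eq:sum} holds with $u=\bar u$. Its right side tends to $0$ along the subsequence, and therefore $u_l\to\bar u$.
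\end{proof}

\section{Proof of the HJ-Prox Two-Point Bound}

\begin{proof}[Proof of Theorem~\ref{thm:key}]
Put $b=x-x'$ and
\[
\psi(w)=f(q+w)-f(q)-\tfrac1t\ip{x'-q}{w},\qquad
\gamma(w)=e^{-\|w-b\|^2/(2t\delta)} .
\]
Substituting $y=q+w$ in \eqref{eq:hj} and expanding the square shows that $p-q=\E W$, where $W$ has density proportional to $e^{-\psi/\delta}\gamma$.

The function $\psi$ is convex, vanishes at $0$, and is nonnegative by \eqref{eq:prox}. Hence it is nondecreasing along every ray from $0$, and
\[
J(s)=\int_{\Real^n} e^{-\psi(w/s)/\delta}\,\gamma(w)\,dw\ =\ s^n\int_{\Real^n} e^{-\psi(w)/\delta}\,\gamma(sw)\,dw
\]
is nondecreasing in $s>0$. We have $J(1)>0$ because the domain of $f$ has nonempty interior. The last integral may be differentiated under the integral sign, since $e^{-\psi/\delta}\le1$ and $\gamma$ is a Gaussian. This gives
\[
0\ \le\ \frac{J'(1)}{J(1)}\ =\ n-\frac{\E\ip{W}{W-b}}{t\delta}.
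\]
Therefore $\|\E W\|^2\le\E\|W\|^2\le\ip{\E W}{b}+nt\delta$, which is \eqref{eq:key}.

The first bound in \eqref{eq:cons} follows from $2\ip{p-q}{b}\le\|p-q\|^2+\|b\|^2$. The second is the case $x'=x$ of \eqref{eq:key}.
\end{proof}

\section{HJ-Prox-based PGD and DRS Convergence}

Both results are special cases of Theorem~\ref{thm:dys}, which is proved in Appendix~\ref{app:dys}.

\begin{proof}[Proof of Theorem~\ref{thm:pgd}]
A minimizer of $f+g$ is a zero of $\partial g+\nabla f$. Apply Theorem~\ref{thm:dys} to the triple $(0,g,f)$. HJ-Prox of the zero function is the identity, so $y_{k+1}=x_k$, and $x_{k+1}=z_{k+1}$ is the PGD update.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:drs}]
Apply Theorem~\ref{thm:dys} with $h=0$ and $L=1/t$. Its variables $(x_k,y_{k+1},z_{k+1})$ are the DRS variables $(z_k,x_{k+1/2},x_{k+1})$.
\end{proof}

\section{HJ-Prox-based DYS Convergence}\label{app:dys}

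\begin{proof}[Proof of Theorem~\ref{thm:dys}]
For $x\in\Real^n$, write the exact step as
\[
y=\prox_{tf}(x),\qquad z=\prox_{tg}\big(2y-x-t\nabla h(y)\big),\qquad Tx=x+z-y .
\]
By \eqref{eq:prox}, the fixed points of $T$ are exactly the points $x=y+ta$ with $a\in\partial f(y)$ and $-a-\nabla h(y)\in\partial g(y)$. So a fixed point exists by hypothesis, and at every fixed point $y=\prox_{tf}(x)$ minimizes $f+g+h$.

Now let $x$ be arbitrary, and set
\[
X=x_k-x,\quad Y=y_{k+1}-y,\quad Z=z_{k+1}-z,\quad D=\nabla h(y_{k+1})-\nabla h(y),\quad R=Y-Z .
\]
Then $x_{k+1}-Tx=X-R$ and $(x_k-x_{k+1})-(x-Tx)=R$. Applying \eqref{eq:key} to $f$ and to $g$ and adding gives
\[
-2nt\delta_k\ \le\ \ip{Y}{X-Y}+\ip{Z}{2Y-X-tD-Z}\ =\ \ip{R}{X}-\|R\|^2-t\ip{Z}{D}.
\]
By \eqref{eq:coco},
\[
\ip{Z}{D}=\ip{Y}{D}-\ip{R}{D}\ \ge\ \tfrac1L\|D\|^2-\|R\|\,\|D\|\ \ge\ -\tfrac L4\|R\|^2 .
\]
Hence $\ip{R}{X}\ge(1-tL/4)\|R\|^2-2nt\delta_k$, or equivalently
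\begin{equation}\label{eq:energy}
\|X-R\|^2+\big(1-\tfrac{tL}{2}\big)\|R\|^2\ \le\ \|X\|^2+4nt\delta_k .
\end{equation}
This is \eqref{eq:fejer} with $c=1-tL/2>0$, so $x_k$ converges to a fixed point $\bar x$. The first bound in \eqref{eq:cons} gives $y_{k+1}\to\prox_{tf}(\bar x)$. Finally, $z_{k+1}-y_{k+1}=x_{k+1}-x_k\to0$.
\end{proof}

\section{HJ-Prox-based PDHG Convergence}

\begin{proof}[Proof of Theorem~\ref{thm:pdhg}]
Write the exact step as $T(x,y)=(x^+,y^+)$, where
\[
y^+=\prox_{\sigma g^*}(y+\sigma Ax),\qquad x^+=\prox_{\tau f}\big(x-\tau A^\top(2y^+-y)\big).
\]
By \eqref{eq:prox}, the fixed points of $T$ are the solutions of \eqref{eq:kkt}. At such a point $y\in\partial g(Ax)$, so $0\in\partial f(x)+A^\top\partial g(Ax)$ and $x$ minimizes $f+g\circ A$. Following \cite{HY12}, we use the inner product $\ip{U}{V}_M=U^\top MV$ with
\[
M=\begin{pmatrix}\tau^{-1}I&A^\top\\ A&\sigma^{-1}I\end{pmatrix},
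\]
which is positive definite because $\tau\sigma\|A\|^2<1$.

For arbitrary $(x,y)$, set
\[
U=(X,Y)=(x_k-x,\ y_k-y),\qquad U^+=(X^+,Y^+)=(x_{k+1}-x^+,\ y_{k+1}-y^+).
\]
Apply \eqref{eq:key} to $g^*$ and to $f$, and divide by $\sigma$ and $\tau$ respectively:
\begin{align*}
\tfrac1\sigma\ip{Y^+}{Y-Y^+}+\ip{Y^+}{AX}&\ \ge\ -m\delta_k,\\
\tfrac1\tau\ip{X^+}{X-X^+}-\ip{AX^+}{2Y^+-Y}&\ \ge\ -n\delta_k .
\end{align*}
The left sides add up to $\ip{U^+}{U-U^+}_M$. Consequently,
\[
\|U^+\|_M^2+\|U-U^+\|_M^2\ =\ \|U\|_M^2-2\ip{U^+}{U-U^+}_M\ \le\ \|U\|_M^2+2(m+n)\delta_k .
\]
This is \eqref{eq:fejer} for $u_k=(x_k,y_k)$ in the norm $\|\cdot\|_M$, with $c=1$. By Theorem~\ref{thm:fejer}, $(x_k,y_k)$ converges to a solution of \eqref{eq:kkt}.
\end{proof}

\end{document}
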